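# On the Devil's Staircase of Penalty Updates in Continuous Constrained Optimization for Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure learning methods such as NOTEARS enforce acyclicity with the augmented Lagrangian method (ALM), which multiplies its penalty coefficient by $\beta$ whenever the constraint fails to shrink by a factor $\gamma$. Ng et al. (2022) observed that ALM then resembles the quadratic penalty method (QPM) but takes more iterations. We ask how often ALM raises the coefficient. For runs converging to a nondegenerate solution, we prove that this frequency exists and depends only on $\beta$ and $\gamma$, in the linear, nonlinear, and confounded cases alike. As a function of $\gamma$, it is a devil's staircase. Outside a set of $\gamma$ of Hausdorff dimension zero, the updates become exactly periodic, even with inexact solves. With the default hyperparameters, ALM asymptotically solves $3/2$ times as many subproblems as QPM, and the variant in the NOTEARS code solves twice as many. We also prove a staircase law for every feasible convex semialgebraic program with bounded domain and affine constraints that has no Lagrange multiplier.

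## 1 Introduction

Zheng et al. (2018) turned the search for a directed acyclic graph (DAG) into a program with one smooth equality constraint $h(\theta)=0$. This program and its nonlinear and confounded extensions (Zheng et al., 2020; Bhattacharya et al., 2021) are usually solved by ALM. The penalty coefficient is set by a classical feedback rule (Powell, 1969; Bertsekas, 1982), which raises it when $h$ has not decreased enough.

Ng et al. (2022) showed that no feasible point is regular, so the usual argument for a bounded coefficient is unavailable. In their experiments, ALM and QPM both reached very large coefficients and had similar accuracy, but QPM finished sooner. This leads to a quantitative question. *Which schedule does the feedback rule produce, and how much slower than QPM does it make ALM?* Since the rule reacts to the iterates, one might expect the answer to depend on the data. We show that asymptotically it does not.

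**Contributions.** We prove (i) that the frequency of penalty increases is independent of the data, the graph, the model, and the initialization, for runs converging to a nondegenerate solution; (ii) that it is a continuous function of $\gamma$ with a plateau at every rational value in its range, and that inside each plateau the updates are eventually periodic; and (iii) that it gives the exact limiting ratio between the costs of ALM and QPM. We then extend the result to convex programs with any number of affine constraints.

The closest results on structure learning do not determine the schedule. Wei et al. (2020) showed that a feasible point cannot be stationary for the augmented Lagrangian, except in a trivial case. Roy and Karmakar (2026, Proposition 5.3) proved that the effective multiplier diverges and bounded it from below. Wu et al. (2026) related the order of vanishing of $h$ to the number of edges needed to complete a cycle. Deng et al. (2023b) analyzed a prescribed schedule for two nodes.

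Devil's staircases are classical for monotone circle maps with a gap or a flat piece, as are exceptional sets of dimension zero (Keener, 1980; Veerman, 1989; Laurent and Nogueira, 2018). Our use of ordered periodic orbits and Farey neighbors comes from that theory. The new step is to show that ALM is asymptotically such a map, and that the conclusions survive the errors made in an actual run.

**Organization of the paper.** Section 2 describes the problems and algorithms. Section 3 states the main results, Section 4 treats vector-valued constraints, and Section 5 evaluates the default hyperparameters. Section 6 concludes. Appendix A analyzes the limiting recursion, and Appendix B contains the remaining proofs.

## 2 Background

### 2.1 Continuous Constrained Optimization for Structure Learning

The parameter $\theta$ contains a block $\theta_e$ for each candidate edge $e$ between distinct nodes, and possibly other coordinates. The problem is

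$$\min_\theta\ F(\theta)=f(\theta)+\lambda\sum_e\|\theta_e\|_1\quad\text{subject to}\quad h(\theta)=0,\tag{1}$$

where $f$ is continuously differentiable and $\lambda\ge0$. The block $\theta_e$ is an edge weight in the linear case and a row of first-layer weights in the nonlinear case. In the confounded case there are also bidirected edges, whose blocks are noise covariances.

Put $x_e=\|\theta_e\|_2^2$, and let $X$ be the $d\times d$ matrix of these values for the directed edges. Then $h(\theta)=H(x)$, where $H$ is $\operatorname{tr}e^X-d$ or $\operatorname{tr}\big((I+cX)^d\big)-d$ with $c>0$ (Yu et al., 2019). In the confounded case one adds $\sum_{i\ne j}x_{i\to j}x_{i\leftrightarrow j}$.

Call a graph *admissible* if it is acyclic and, in the confounded case, bow-free. The function $H$ is a power series with nonnegative coefficients. It vanishes exactly when the support of $x$ is admissible.

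### 2.2 Augmented Lagrangian and Quadratic Penalty Methods

A *solve* with parameters $(\alpha,\rho)$ returns an approximate stationary point $\theta$ of $F+\alpha h+\frac\rho2h^2$:

$$\operatorname{dist}\big(0,\ \partial F(\theta)+\mu\nabla h(\theta)\big)\le\tau,\qquad \mu=\alpha+\rho h(\theta).\tag{2}$$

We consider infinite runs in which the tolerances $\tau$ tend to zero. We assume that no solve is exactly feasible, since the method would stop there.

QPM uses $\alpha=0$ and $\rho_k=\rho_1\beta^{k-1}$, with $\beta>1$. ALM starts from $\alpha_1\ge0$ and $\rho_1>0$. Its $k$-th iterate $\theta_k$ comes from a solve with parameters $(\alpha_k,\rho_k)$, after which

$$\alpha_{k+1}=\alpha_k+\rho_kh_k,\qquad h_k=h(\theta_k).$$

Given $\gamma\in(0,1)$, two rules for the next coefficient are in use.

- **One-step rule** (Ng et al., 2022, Algorithm 1). Set $\rho_{k+1}=\beta\rho_k$ if $h_k>\gamma h_{k-1}$, and $\rho_{k+1}=\rho_k$ otherwise.
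- **Retry rule** (Zheng et al., 2018; Bhattacharya et al., 2021). Solve with $\alpha_{k+1}$ and $\rho=\rho_k,\beta\rho_k,\beta^2\rho_k,\dots$ until $h\le\gamma h_k$. The last solve defines $\rho_{k+1}$ and $\theta_{k+1}$, and the others are discarded.

In both cases we write $\rho_{k+1}=\beta^{s_k}\rho_k$. The number of increases so far is $n_k=s_1+\dots+s_{k-1}$.

## 3 Frequency of the Penalty Updates

### 3.1 Scaling of the Constraint Term

The analysis uses only the following property of a run.

**Assumption 1.** There are constants $p,C>0$ such that $\mu^ph(\theta)\to C$ along the sequence of all solves.

To verify it, fix a feasible point $\theta^*$. An edge absent from its graph is *blocked* if adding that edge makes the graph inadmissible. An absent edge $e$ that is not blocked is *inactive* if $\|\nabla_ef(\theta^*)\|_\infty<\lambda$.

**Definition 1 (Nondegenerate point).** The point $\theta^*$ is nondegenerate if

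1. the edges that are neither blocked nor inactive form an admissible graph, and
2. some blocked edge $e$ has $\|\nabla_ef(\theta^*)\|_\infty>\lambda$.

The second condition says that the constraint is binding. For DAGs with $\lambda=0$, the first says that the topological order is unique. Deng et al. (2023a) call such an estimate connected and report that unregularized NOTEARS returns one.

**Theorem 1.** *In the linear, nonlinear, and confounded cases, every run of ALM or QPM whose solves converge to a nondegenerate point satisfies Assumption 1 with $p=2$.*

Nondegeneracy is generic for least squares.

**Proposition 1.** *Consider the linear case with the least squares objective. Suppose that the sample covariance is positive definite and all its partial covariances are nonzero. For $\lambda=0$ and all but finitely many $\lambda>0$, every local minimizer $\theta^*$ of (1) is nondegenerate, unless it minimizes $F$ without the constraint. If the subproblems are minimized over a sufficiently small closed ball about such a nondegenerate $\theta^*$, the solves converge to it.*

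### 3.2 The Staircase

**Theorem 2.** *Fix $p>0$ and $\beta>1$. There is a continuous nondecreasing surjection $\Psi:\mathbb R\to(0,\infty)$, depending only on $p$ and $\beta$, with the following properties.*

*(a) Every ALM run satisfying Assumption 1 has $n_k/k\to\nu(\gamma)$, where*

$$\nu(\gamma)=\begin{cases}\min\big\{1,\ \Psi\big(\log(1-\gamma^{1/p})\big)\big\}&\text{for the one-step rule},\\[4pt] \Psi\Big(\log\dfrac{1-\gamma^{1/p}}{\gamma^{1+1/p}}\Big)&\text{for the retry rule}.\end{cases}$$

*(b) $\Psi$ takes each positive rational value on an interval of positive length, and each positive irrational value at exactly one point. The set where $\Psi$ is not locally constant has Hausdorff dimension zero.*

*(c) If $\nu$ is constant near $\gamma$, with value $m/q$ in lowest terms, then for each run there is an integer $j$ such that*

$$n_k=\Big\lfloor\frac{km+j}{q}\Big\rfloor\quad\text{for all large }k.$$

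*(d) For the one-step rule, $\nu(\gamma)=1$ if and only if $\gamma\le\beta^{-p/(p+1)}$.*

The mechanism is as follows. Both $\rho_k$ and $\alpha_k$ diverge, but the progress test asymptotically depends only on $\log(C\rho_k/\alpha_k^{p+1})$. A multiplier update applies a contraction to this number, and a penalty increase adds $\log\beta$ to it. The data enter only through $C$, which the change of variable absorbs.

**Remark 1.** Since $\nu>0$, the penalty coefficient grows exponentially for every $\gamma$. The set of $\gamma$ excluded by (c) has dimension zero but is uncountable. When $\nu(\gamma)$ is irrational, no run satisfying Assumption 1 is eventually periodic.

### 3.3 Comparison with the Quadratic Penalty Method

**Corollary 1.** *Let $\Lambda(\epsilon)=(1+1/p)\log_\beta(1/\epsilon)$. Under Assumption 1, the number of solves needed to reach $h_k\le\epsilon$, as $\epsilon\to0$, is*

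| Method | Number of solves |
|---|---|
| QPM | $\Lambda(\epsilon)+O(1)$ |
| ALM, one-step rule | $(1/\nu+o(1))\,\Lambda(\epsilon)$ |
| ALM, retry rule | $(1+1/\nu+o(1))\,\Lambda(\epsilon)$ |

*If $\nu$ is constant near $\gamma$, all additive errors are $O(1)$. For all three methods, the final penalty coefficient is within a constant factor of $\epsilon^{-1-1/p}$.*

For $p=2$ and $\epsilon=10^{-8}$, this power is $10^{12}$. That is the magnitude reported by Ng et al. (2022) on real data.

## 4 With Vector-Valued Constraints

The staircase also occurs outside structure learning. For a vector-valued $h$, the subproblem is $F+\alpha^{\mathsf T}h+\frac\rho2\|h\|_2^2$, and all tests use $\|h\|_2$.

**Theorem 3.** *Let $F$ be a lower semicontinuous, convex, semialgebraic function with values in $\mathbb R\cup\{+\infty\}$ and bounded domain. Let $h$ be affine. Suppose that $\min\{F:h=0\}$ is finite and that no Lagrange multiplier exists. Then there is a rational $p>1$, depending only on the problem, such that the conclusions of Theorem 2 and Corollary 1 hold for every run with exact solves, from every initialization.*

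This covers, for example, semidefinite programs over a bounded spectrahedron whose dual optimum is not attained. No convergence or nondegeneracy assumption is needed.

## 5 The Default Hyperparameters

The NOTEARS code uses $\beta=10$ and $\gamma=1/4$.

**Corollary 2.** *With these values, every ALM run covered by Theorem 1 behaves as follows.*

1. *Under the one-step rule, the updates eventually repeat the pattern raise, raise, keep. The number of solves is $\frac32\Lambda(\epsilon)+O(1)$.*
2. *Under the retry rule, exactly every second solve is eventually discarded. The number of solves is $2\Lambda(\epsilon)+O(1)$.*

The one-step rule therefore misses its own target. It asks for a reduction factor of $0.25$ per iteration and achieves a geometric mean of $10^{-4/9}\approx0.36$.

The table shows some plateaus of the one-step rule for $p=2$ and $\beta=10$. The endpoints are rounded values computed from Lemma 3 and are not used in any proof.

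| $\nu$ | $1$ | $3/4$ | $2/3$ | $1/2$ | $1/3$ |
|---|---|---|---|---|---|
| $\gamma$ | up to 0.215 | 0.221–0.240 | 0.241–0.326 | 0.343–0.629 | 0.661–0.765 |
| Cost relative to QPM | $1$ | $4/3$ | $3/2$ | $2$ | $3$ |

Changing $\gamma$ from $0.25$ to $0.3$ has no effect on the limiting cost ratio. Changing it to $0.2$ removes the whole overhead relative to QPM.

## 6 Conclusion

Near a nondegenerate solution, the penalty schedule of ALM is governed by a one-dimensional map that does not involve the data. Its rotation number gives the exact asymptotic cost of ALM relative to QPM, which accounts for the difference observed by Ng et al. (2022).

These results are asymptotic, and they count subproblems rather than inner iterations. In the nonconvex setting they assume that the solves converge. We do not know whether rational $\beta$ and $\gamma$ always give a rational frequency, as Laurent and Nogueira (2018) proved for the analogous affine maps.

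# Supplementary Material

## A The Limiting Recursion

Put $b=\log\beta$. The function $U(y)=\log(e^y-1)+py$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $Y$ be its inverse, and define

$$T(u)=u-(p+1)Y(u)=\log\big(1-e^{-Y(u)}\big).$$

Differentiating gives

$$T'(u)=\frac1{1+(p+1)(e^{Y(u)}-1)}\in(0,1).$$

Thus $T$ is increasing, and its Lipschitz constant on each half-line $[M,\infty)$ is less than one. Also $T(u)<\min\{0,u\}$, and $T(u)-u\to0$ as $u\to-\infty$.

**Definition 2.** Let $\kappa\in\mathbb R$ and $\bar s\in\{1,\infty\}$. A *$\kappa$-sequence with cap $\bar s$* consists of reals $u_k$ and integers $0\le s_k\le\bar s$ such that, for some $\varepsilon_k,\eta_k\to0$ and all large $k$,

$$u_{k+1}=T(u_k)+bs_k+\varepsilon_k,\tag{3}$$

$$s_k\ge1\ \Rightarrow\ u_{k+1}\le\kappa+b+\eta_k,\qquad\quad s_k<\bar s\ \Rightarrow\ u_{k+1}\ge\kappa-\eta_k.\tag{4}$$

**Lemma 1.** *Under Assumption 1, the numbers $u_k=U(\log(\alpha_{k+1}/\alpha_k))$ and $s_k$ form a $\kappa$-sequence. With $y_\gamma=\frac1p\log\frac1\gamma$, the parameters $(\kappa,\bar s)$ are $(T(U(y_\gamma)),1)$ for the one-step rule and $(U(y_\gamma),\infty)$ for the retry rule.*

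These two values of $\kappa$ are the arguments of $\Psi$ in Theorem 2(a).

*Proof.* Every retry loop ends. Otherwise $\rho\to\infty$ with $\alpha$ fixed, and Assumption 1 would force $h\to0$, so the test would be passed.

Consider any solve with parameters $(\alpha_k,\rho)$, where $k\ge2$, so that $\alpha_k>0$. Put $y=\log(\mu/\alpha_k)$ and $c=\mu^ph$. Let $C_k=\alpha_{k+1}^ph_k$ be the value of $c$ at the accepted solve. Since $e^y-1=\rho h/\alpha_k$,

$$U(y)=\log\frac{c\rho}{\alpha_k^{p+1}},\qquad\frac{h}{h_{k-1}}=\frac{c}{C_{k-1}}e^{-py}.\tag{5}$$

The first identity gives (3), with $\varepsilon_k=\log(C_{k+1}/C_k)$. By the second, a failed test implies $U(y)\le U(y_\gamma)+o(1)$, and a passed test implies $U(y)\ge U(y_\gamma)-o(1)$.

For the one-step rule, substitute these bounds on $u_k$ into (3) to obtain (4). For the retry rule, the accepted solve gives the lower bound in (4). If $s_k\ge1$, the last discarded solve has $U(y)=u_{k+1}-b+o(1)$ by (5), which gives the upper bound. ∎

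**Lemma 2.** *Every $\kappa$-sequence is bounded.*

*Proof.* The upper bound on $u_{k+1}$ follows from (4) if $s_k\ge1$, and from $T<0$ if $s_k=0$.

For the lower bound, choose $K$ such that $|\varepsilon_k|\le b/2$ and $\eta_k\le1$ for $k\ge K$. Choose $M\le\min\{u_K,\kappa-1\}$ with $T(M)\ge M-b/2$. Then $u_k\ge M$ implies $u_{k+1}\ge M$, by (4) if $s_k<\bar s$ and by (3) if $s_k=\bar s=1$. Finally, (3) bounds $s_k$. ∎

Fix a positive rational $\omega=m/q$ in lowest terms, and put

$$N(j)=\lfloor j/q\rfloor,\qquad\Gamma(n,a)=bn-T(bn-a).$$

Because $0<T'<1$, the function $\Gamma$ is strictly increasing in both arguments.

**Lemma 3.** *There is a unique $q$-periodic function $z:\mathbb Z\to\mathbb R$ with*

$$z(j+m)=T(z(j))+b\big(N(j+m)-N(j)\big).\tag{6}$$

*The function $A(j)=bN(j)-z(j)$ is strictly increasing. Moreover, the numbers*

$$\kappa^-(\omega):=\max z-b=z(0)-b,\qquad\kappa^+(\omega):=\min z=z(-1)$$

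*satisfy $\kappa^-(\omega)<\kappa^+(\omega)$.*

*Proof.* Let $T_j(u)=T(u)+b(N(j+m)-N(j))$ and

$$G_j=T_{j+(q-1)m}\circ\dots\circ T_{j+m}\circ T_j.$$

The map $G_j$ is bounded above, has derivative in $(0,1)$, and satisfies $G_j(u)-u\to mb>0$ as $u\to-\infty$. It therefore has a unique fixed point $z(j)$, which attracts all of $\mathbb R$. The identities $G_{j+q}=G_j$ and $T_j\circ G_j=G_{j+m}\circ T_j$ give periodicity and (6). Any $q$-periodic solution of (6) consists of fixed points of the $G_j$, so $z$ is unique.

Equation (6) reads $A(j+m)=\Gamma(N(j),A(j))$. Define $A_0=bN$ and $A_{t+1}(j+m)=\Gamma(N(j),A_t(j))$. Every $A_t$ is nondecreasing, and $bN(j)-A_{qt}(j)=G_j^t(0)\to z(j)$. Hence $A$ is nondecreasing.

If $A(j+m)=A(j+m+1)$, strict monotonicity of $\Gamma$ gives $A(j)=A(j+1)$. The set of ties is thus $q$-periodic and closed under subtracting $m$. By coprimality it is empty or all of $\mathbb Z$, and $A(j+q)=A(j)+b$ excludes the latter.

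Finally, $z=-A$ on $\{0,\dots,q-1\}$, which identifies the extrema of $z$. The inequality $A(-1)<A(0)$ is exactly $\kappa^-<\kappa^+$. ∎

**Lemma 4.** *Every $\kappa$-sequence with cap $\bar s$ has the following properties.*

1. *If $\kappa>\kappa^-(\omega)$ and $\omega\le\bar s$, then $n_k\ge\omega k-O(1)$.*
2. *If $\kappa<\kappa^+(\omega)$, then $n_k\le\omega k+O(1)$.*
3. *If $\kappa^-(\omega)<\kappa<\kappa^+(\omega)$ and $\omega<\bar s$, then $n_k=N(km+j)$ for some $j$ and all large $k$.*

*Proof.* Put $a_k=bn_k-u_k$, so that (3) becomes $a_{k+1}=\Gamma(n_k,a_k)-\varepsilon_k$. We compare this sequence with a periodic schedule subjected to the same errors. Given integers $K$ and $j$, define for $k\ge K$

$$j_k=j+(k-K)m,\qquad\hat a_K=A(j),\qquad\hat a_{k+1}=\Gamma(N(j_k),\hat a_k)-\varepsilon_k,$$

and put $\hat u_k=bN(j_k)-\hat a_k$.

Choose $\delta>0$ smaller than half the margin in each assumed inequality on $\kappa$. Let $\vartheta<1$ be the Lipschitz constant of $T$ on $[\min z-\delta,\infty)$. Take $K$ so large that $|\varepsilon_k|\le(1-\vartheta)\delta$ and $\eta_k\le\delta$ for $k\ge K$. By induction, $|\hat u_k-z(j_k)|\le\delta$ for every $j$ and all $k\ge K$.

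**Part 1.** Suppose that $n_k\ge N(j_k)$ and $a_k\ge\hat a_k$. Then $a_{k+1}\ge\hat a_{k+1}$ by monotonicity of $\Gamma$. If $s_k=\bar s=1$, then $n_{k+1}\ge N(j_{k+1})$ because $\omega\le1$. Otherwise (4) gives $u_{k+1}\ge\kappa-\delta>\hat u_{k+1}-b$, so

$$bn_{k+1}=a_{k+1}+u_{k+1}>bN(j_{k+1})-b.$$

Again $n_{k+1}\ge N(j_{k+1})$. Both inequalities therefore propagate, and they hold at time $K$ if $j$ is sufficiently negative.

**Part 2.** Suppose that $n_k\le N(j_k)$ and $a_k\le\hat a_k$. Then $a_{k+1}\le\hat a_{k+1}$. If $s_k=0$, clearly $n_{k+1}\le N(j_{k+1})$. Otherwise $u_{k+1}\le\kappa+b+\delta<\hat u_{k+1}+b$, which gives the same conclusion. Both inequalities hold at time $K$ if $j$ is sufficiently large.

**Part 3.** There are arbitrarily large $K$ with

$$\kappa^-<u_K<\kappa^++b.\tag{7}$$

If $\bar s=\infty$, take $K$ with $s_{K-1}\ge1$ and apply (4). If $\bar s=1$, Parts 1 and 2 show that $(s_{K-2},s_{K-1})=(1,0)$ infinitely often. At those times, $\kappa-o(1)\le u_K\le u_{K-1}+o(1)\le\kappa+b+o(1)$.

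Choose $j$ with $A(j)\le a_K<A(j+1)$. If $n_K<N(j)$, then $u_K\le z(j)-b\le\kappa^-$. If $n_K>N(j+1)$, then $u_K>z(j+1)+b\ge\kappa^++b$. Both contradict (7). The two comparisons, started from $j$ and $j+1$ respectively, now give

$$N(j_k)\le n_k\le N(j_k+1)\qquad(k\ge K).$$

These bounds coincide unless $j_k\equiv-1\pmod q$, which happens once every $q$ steps. Call such a time *high* if $n_k$ equals the upper bound, and *low* otherwise.

Suppose that a large $k$ is high and $k+q$ is low. Then $s_{k-1}\ge N(j_k+1)-N(j_k+1-m)\ge1$, so $u_k\le\kappa+b+o(1)$. The increments $s_k,\dots,s_{k+q-1}$ are those defining $G_0$, except that the last is smaller by one. In particular, $s_{k+q-1}\le\lceil\omega\rceil-1<\bar s$. By (3) and (4),

$$\kappa-o(1)\le u_{k+q}=G_0(u_k)-b+o(1)\le G_0(\kappa+b)-b+o(1).$$

But $\kappa+b$ exceeds the fixed point $z(0)$, so $G_0(\kappa+b)<\kappa+b$. This is a contradiction for large $k$. Hence these times are eventually all high or all low, which proves the claim. ∎

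## B Proofs

### B.1 Proof of Theorem 1

Let $H_e=\partial H/\partial x_e\ge0$, and let $S_\lambda$ denote coordinatewise soft thresholding. For a coordinate $i$ of the block $\theta_e$, condition (2) gives

$$\partial_if(\theta^*)+\lambda\zeta_i+2\mu H_e(x)\theta_i=o(1),\qquad\zeta_i\in\partial|\theta_i|.$$

If $\theta_i\ne0$, the last two terms on the left sum to at least $\lambda$ in absolute value. So the inactive blocks are exactly zero in all late solves. Considering the possible signs of $\theta_i$ also gives

$$2\mu H_e(x)\theta_e\to-g_e,\qquad g_e=S_\lambda(\nabla_ef(\theta^*)).$$

A blocked edge completes a simple cycle or a bow. The corresponding monomial of $H$ is linear in $x_e$ and has a positive coefficient, so $w_e:=H_e(x^*)>0$. Thus $\mu\theta_e\to-g_e/(2w_e)$ for every blocked $e$.

In a late solve, setting the blocked coordinates of $x$ to zero leaves an admissible graph, by the first condition of Definition 1. The mean value theorem then gives $h=\sum_{e\text{ blocked}}(w_e+o(1))x_e$. Therefore

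$$\mu^2h\to C=\sum_{e\text{ blocked}}\frac{\|g_e\|_2^2}{4w_e},$$

and $C>0$ by the second condition. ∎

### B.2 Proof of Proposition 1

Write $f(W)=\frac12\operatorname{tr}((I-W)^{\mathsf T}\Sigma(I-W))$. At a local minimizer, let node $j$ have parent set $P$ with sign vector $\sigma$. Stationarity in these coordinates gives $W_{Pj}=\Sigma_{PP}^{-1}(\Sigma_{Pj}-\lambda\sigma)$. For $i\notin P\cup\{j\}$, it follows that

$$\partial_{ij}f=-\big(\Sigma_{ij}-\Sigma_{iP}\Sigma_{PP}^{-1}\Sigma_{Pj}\big)-\lambda\Sigma_{iP}\Sigma_{PP}^{-1}\sigma.$$

The partial covariance in parentheses is nonzero. Hence the equation $|\partial_{ij}f|=\lambda$ fails at $\lambda=0$ and has at most two solutions. Exclude these solutions for each of the finitely many $(i,j,P,\sigma)$.

An absent edge that is not blocked can be varied freely, so it satisfies $|\partial_{ij}f|\le\lambda$. The inequality is now strict, so every such edge is inactive. This gives the first condition of Definition 1. If the second fails, then $0\in\partial F(\theta^*)$, and $\theta^*$ is the unconstrained minimizer.

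Every DAG near $\theta^*$ contains its edges, so the segment joining it to $\theta^*$ is feasible. By strict convexity, $\theta^*$ is the only feasible point of a small ball with $F\le F(\theta^*)$. A solve over that ball satisfies $F+\alpha h+\frac\rho2h^2\le F(\theta^*)$.

If $\rho\to\infty$, this forces $h\to0$. Otherwise the test is eventually always passed, and again $h\to0$. Every limit point is therefore $\theta^*$. Late solves are interior, so they satisfy (2) with $\tau=0$. ∎

### B.3 Proof of Theorem 2

**Ordering of the plateaus.** For $\kappa\in(\kappa^-(\omega),\kappa^+(\omega))$, the orbit $u_k=z(km)$ lies in $[\kappa,\kappa+b]$. It is thus a $\kappa$-sequence with cap $\infty$ and frequency $\omega$. By Lemma 4(1), we must have $\kappa\le\kappa^-(\omega')$ for every rational $\omega'>\omega$. Hence $\kappa^+(\omega)\le\kappa^-(\omega')$. Inserting the plateau of an intermediate rational shows that this inequality is strict.

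Summing (6) over a period shows that the mean of $Y(z(j))$ is $\omega b/(p+1)$. Therefore

$$\kappa^+(\omega)\le U\Big(\frac{\omega b}{p+1}\Big)\le\kappa^-(\omega)+b.$$

So the plateaus tend to $-\infty$ as $\omega\to0$, and to $+\infty$ as $\omega\to\infty$. Define

$$\Psi(\kappa)=\sup\{\omega\in\mathbb Q_{>0}:\kappa^-(\omega)\le\kappa\}.$$

This function is finite, positive, and nondecreasing, and it equals $\omega$ on $[\kappa^-(\omega),\kappa^+(\omega)]$. Its range is dense in $(0,\infty)$, so it is continuous and onto.

**Part (a).** A rational $\omega<\Psi(\kappa)$ satisfies $\kappa^-(\omega)<\kappa$. A rational $\omega>\Psi(\kappa)$ satisfies $\kappa<\kappa^+(\omega)$. Lemma 4 and the bound $s_k\le\bar s$ give $n_k/k\to\min\{\bar s,\Psi(\kappa)\}$. Now apply Lemma 1.

**Part (b).** Fix integers $n\ge L\ge2$. There are at most $Ln^2$ fractions in $[1/L,L]$ with denominator at most $n$. Their periodic orbits all lie in $J=[\kappa^+(1/L),\kappa^-(L)+b]$, where $T$ has a Lipschitz constant $\vartheta<1$ independent of $n$.

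Let $\omega=m/q<\omega'=m'/q'$ be consecutive among these fractions, with orbits $z$ and $z'$. Put $z_i=z(-1-im)$ and $z_i'=z'(-im')$. Equation (6) gives

$$z_i=T(z_{i+1})+b\big(\lfloor(i+1)\omega\rfloor-\lfloor i\omega\rfloor\big),$$

$$z'_i=T(z'_{i+1})+b\big(\lceil(i+1)\omega'\rceil-\lceil i\omega'\rceil\big).$$

For $1\le i\le n$, no integer lies strictly between $i\omega$ and $i\omega'$, so $\lceil i\omega'\rceil=\lfloor i\omega\rfloor+1$. The additive terms therefore differ by $b$ at $i=0$ and agree for $1\le i<n$. It follows that

$$\kappa^-(\omega')-\kappa^+(\omega)=z_0'-b-z_0=T(z_1')-T(z_1)\le\vartheta^n|J|.$$

The points of $[\kappa^+(1/L),\kappa^-(L)]$ outside all open plateaus are thus covered by $Ln^2$ intervals of length at most $\vartheta^n|J|$. For every $t>0$, we have $Ln^2(\vartheta^n|J|)^t\to0$. This set has Hausdorff dimension zero, and so does its union over $L$.

In particular, the union contains no interval. The level sets of $\Psi$ are therefore exactly the closed plateaus at rational values and single points at irrational values.

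**Part (d).** For $\omega=1$, equation (6) gives $Y(z)=b/(p+1)$. Hence

$$e^{\kappa^-(1)}=1-\beta^{-1/(p+1)},\qquad e^{\kappa^+(1)}=\beta\big(1-\beta^{-1/(p+1)}\big).\tag{8}$$

Under the one-step rule, $\nu=1$ exactly when $1-\gamma^{1/p}\ge1-\beta^{-1/(p+1)}$. This is the stated condition.

**Part (c).** For either rule, $\kappa$ is a smooth function of $\gamma$ with negative derivative. If $\nu$ is locally constant with value $\omega<\bar s$, then $\kappa$ lies in an open plateau, and Lemma 4(3) applies.

In the remaining case, $\nu=\bar s=1$ and $\kappa>\kappa^-(1)$. Lemma 4(1) gives $n_k\ge k-O(1)$, so $s_k=1$ for all large $k$. ∎

### B.4 Proof of Corollary 1

For QPM, Assumption 1 reads $\rho_k^ph_k^{p+1}\to C$, which gives the claim.

For ALM, (5) gives $T(u_k)=\log(C_k\rho_k/\alpha_{k+1}^{p+1})$, and this is bounded by Lemma 2. Since $h_k=C_k\alpha_{k+1}^{-p}$,

$$\log h_k=-\frac{p}{p+1}\,b\,n_k+O(1).$$

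Let $K$ be the first index with $h_K\le\epsilon$. The $s_k$ are bounded, so $n_K=\Lambda(\epsilon)+O(1)$. This also gives the final coefficient.

The one-step rule has used $K$ solves, and the retry rule has used $K+n_K$. Theorem 2 gives $n_K=(\nu+o(1))K$ in general, and $n_K=\nu K+O(1)$ when $\nu$ is locally constant. ∎

### B.5 Proof of Theorem 3

We show that the multipliers follow the path of QPM, and then reduce to a scalar recursion.

**The dual function.** Let $F^*$ be the optimal value, and put

$$D(\alpha)=F^*-\min_\theta\big(F(\theta)+\alpha^{\mathsf T}h(\theta)\big).$$

This function is finite, convex, and semialgebraic. Since $F$ has compact sublevel sets, there is no duality gap, so $\inf D=0$. Since no multiplier exists, $D>0$ everywhere.

An exact solve minimizes $F+\mu^{\mathsf T}h$, so $-h\in\partial D(\mu)$. Thus $h\ne0$ and $\mu=\operatorname{prox}_{\rho D}(\alpha)$, as observed by Rockafellar (1976). Monotonicity of $\partial D$ gives $\|h_k\|\le\|h_{k-1}\|$ for $k\ge2$. Retry loops end, because $h\to0$ as $\rho\to\infty$ with $\alpha$ fixed.

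**The path of QPM.** Let $V(R)=\min_{\|\alpha\|\le R}D(\alpha)$. This function is convex and positive, and it tends to zero. The minimizers form a convex subset of the sphere, so there is exactly one. Write it as $R\xi(R)$, with $\|\xi(R)\|=1$.

We use the following standard fact (van den Dries and Miller, 1996). A semialgebraic function of one variable is eventually continuously differentiable and monotone. Unless it is eventually zero, it is asymptotic to a nonzero multiple of a rational power.

Hence, for $R$ beyond some $R_0$, the coordinates of $\xi$ are monotone, and $\ell=-V'$ is continuous, positive, and nonincreasing, with $\ell(R)\sim CR^{-p}$. Here $p$ is rational, and $p>1$ because $\ell$ is integrable.

Optimality on the ball gives $-t\xi(R)\in\partial D(R\xi(R))$ for some $t\ge0$. The subgradient inequality then gives $V(R')\ge V(R)-t(R'-R)$ for all $R'>0$, so $t=\ell(R)$. Consequently,

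$$\operatorname{prox}_{\rho D}\big((R-\rho\ell(R))\xi(R)\big)=R\xi(R).\tag{9}$$

Choosing $R$ with $R=\rho\ell(R)$ shows that QPM satisfies $\|\mu\|^p\|h\|\to C$.

**A scalar sequence following ALM.** Fix $R_1>R_0$. To a solve with parameters $(\alpha_k,\rho)$, associate the unique $R>R_k$ with

$$R=R_k+\rho\ell(R),$$

and put $y=\log(R/R_k)$. Let $R_{k+1}$ be this number for the accepted solve. Since $\rho_k\ge\rho_1$, we have $R_k\to\infty$.

Put $\Delta_k=\|\alpha_k-R_k\xi(R_k)\|$. Proximal maps are nonexpansive, so (9) gives

$$\|\mu-R\xi(R)\|\le\|\alpha_k-R_k\xi(R)\|\le\Delta_k+R_k\|\xi(R)-\xi(R_k)\|.\tag{10}$$

The coordinates of $\xi$ are bounded and monotone, so $\sum_k\|\xi(R_{k+1})-\xi(R_k)\|<\infty$. Summing (10) over accepted solves and applying Kronecker's lemma gives $\Delta_k=o(R_k)$. In particular, $\|\alpha_k\|\to\infty$.

The right side of (10) is thus $o(R_k)$, uniformly in $R$. Since $\rho h=\mu-\alpha_k$ and $\rho\ell(R)=R-R_k$, we obtain

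$$\frac{\|h\|}{\ell(R)}=1+\frac{o(1)}{e^y-1},\tag{11}$$

where the error is uniform over the solves of iteration $k$.

**Reduction to a $\kappa$-sequence.** Put $u_k=U(\log(R_{k+1}/R_k))$. The identities (5) hold with $(\alpha_k,\mu,h)$ replaced by $(R_k,R,\ell(R))$, and so (3) holds.

Suppose that $u_k\to-\infty$. Then $Y(u_k)\to0$, and summing (3) gives $n_k=o(k)$. Under either rule, it follows that $\|h_k\|\le\gamma^{k-o(k)}\|h_1\|$ and $\rho_k=e^{o(k)}$. Then $\sum_k\rho_k\|h_k\|<\infty$, contradicting $\|\alpha_k\|\to\infty$.

Take $\kappa$ and $\bar s$ as in Lemma 1. We can now choose $M\le\kappa-1$ such that $T(M)\ge M-b/2$ and $u_k\ge M$ infinitely often. Along the indices with $u_k\ge M$, every solve involved in deciding $s_k$ has $y$ bounded away from zero. Indeed, for the one-step rule, (3) gives $u_{k-1}\ge M-b-o(1)$. For the retry rule, each trial has $U(y)\ge T(M)-o(1)$.

By (11), the proof of Lemma 1 yields (4) along these indices. The induction in Lemma 2 then shows that $u_k\ge M$ for all large $k$. Thus $(u_k,s_k)$ is a $\kappa$-sequence, and $\|h_k\|\sim CR_{k+1}^{-p}$. Sections B.3 and B.4 now apply with $R_k$ in place of $\alpha_k$. ∎

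### B.6 Proof of Corollary 2

Here $p=2$. For the retry rule, $e^\kappa=4$. By (8), $e^{\kappa^-(1)}<1$ and $e^{\kappa^+(1)}>5$, so $\kappa$ lies in the open plateau of $\omega=1$.

For the one-step rule, $e^\kappa=1/2$. Put $r=e^{-Y(u)}$ and $\varphi(r)=(1-r)/r^3$, which is decreasing on $(0,1)$. Then $e^u=\varphi(r)$ and $e^{T(u)}=1-r$. For $\omega=2/3$, the orbit $z(0),z(2),z(4)$ corresponds to

$$\varphi(r_1)=1-r_0,\qquad\varphi(r_2)=10(1-r_1),\qquad\varphi(r_0)=10(1-r_2).$$

Direct evaluation gives

$$\varphi(0.76)>0.52,\qquad\varphi(0.56)>2.4,\qquad\varphi(0.48)>4.4,$$

$$\varphi(0.77)<0.505,\qquad\varphi(0.58)<2.3,\qquad\varphi(0.495)<4.2.$$

The three steps therefore map

$$[0.48,0.495]\to[0.76,0.77]\to[0.56,0.58]\to[0.48,0.495],$$

so the unique periodic orbit lies in these intervals. Hence

$$e^{\kappa^-(2/3)}=1-r_2\le0.44<\tfrac12<0.505\le1-r_0=e^{\kappa^+(2/3)}.$$

Theorem 2(c) and Corollary 1 now give both claims. ∎
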